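\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\EA}{\mathcal{A}}
\newcommand{\EQ}{\mathcal{Q}}
\newcommand{\PoE}{\mathrm{PoE}}
\newcommand{\Rgo}{R^{\mathrm{go}}}

\title{The Exact Price of Tracking in Anytime Best Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A natural way to build an anytime algorithm for best arm identification is to evaluate a target allocation at the empirical means and track the result. A one-shot game gives the error exponent that perfect tracking would guarantee. We determine how much of it a tracking rule can keep: exactly one fifth. A cumulative rule with a suitable recommendation keeps one fifth for every target, on every instance, with a finite-time bound. As the number of arms grows, no tracking rule guarantees more, even if it knows the budget and follows an optimal target. We also settle the status of Simple Tracking, the greedy rule that Komiyama, Jang and Honda recommend for practice. With their target, its rate is zero if and only if there are at least six arms. No other constant-factor optimal target repairs it, since every such target gives a rate that is exponentially small in $K/\log^2K$.
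\end{abstract}

\section{Introduction}

Best arm identification (BAI) asks for the arm of largest mean among $K$ arms that can be sampled one at a time. An anytime algorithm draws an arm $I(t)$ and recommends an arm $J(t)$ in every round, without knowing the budget $T$ at which it will be evaluated.

\citet{KTH22} bounded the rate of every algorithm by the value $\Rgo$ of a game in which the allocation $w(Q)$ is chosen after the final empirical means $Q$ are seen. A real algorithm can only follow $w$ at the current empirical means. These may move faster than the sample counts can respond. Such movements are exponentially rare, but so are errors. \citet{KJH25} call this the \emph{trackability issue}, and they study two ways of following a target. Simple Tracking draws the arm that is furthest behind. It has the best $H_1$-rate in their experiments and is their practical recommendation, but it has no guarantee. Almost Tracking is a batched variant, for which they state a guarantee of a fraction below $10^{-2}$ of the game value.

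This leaves two questions. How much does tracking inherently lose? Is Simple Tracking rate-optimal? We answer both.

\paragraph{Summary of our results:}
\begin{itemize}
\item A cumulative tracking rule keeps $1/5$ of the one-shot exponent of any target on any instance (Section~\ref{sec:attain}). It is anytime, has no parameters and uses every sample. The target may be discontinuous and may have zero weights.
\item The constant $1/5$ is optimal among all tracking rules, whatever the recommendation (Section~\ref{sec:optimal}).
\item Simple Tracking with the recommended target has rate zero exactly when $K\ge6$. Its error then decays subexponentially whenever the suboptimal arms share a mean, however large the gap (Section~\ref{sec:simple}).
\item Changing the target does not help. Simple Tracking is far from rate-optimal with every continuous target and with every constant-factor approximation, including exact solutions of the game (Section~\ref{sec:simple}).
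\end{itemize}
Section~\ref{sec:conclusion} concludes, and Section~\ref{sec:practice} gives the practical consequences.

\subsection{Minimax optimality}

Arm $i$ has independent $N(P_i,1)$ rewards, and the instance $P\in\Real^K$ has a unique best arm $i^*(P)$. After round $t$, arm $i$ has $N_i(t)$ samples and empirical mean $Q_i(t)$. The probability of error is $\PoE(P)=\Prob_P[J(T)\ne i^*(P)]$. A risk measure is a function $H$ from instances to $(0,\infty]$. The standard one is $H_1(P)=\sum_{i\ne i^*(P)}(\max_jP_j-P_i)^{-2}$.

\begin{definition}[Rate]
The exponent of an algorithm $\EA$ at $P$ and its rate are
\[
e_\EA(P)=\liminf_{T\to\infty}\frac1T\log\frac1{\PoE(P)},\qquad
R_\EA=\inf_{P:\,H(P)<\infty}H(P)\,e_\EA(P).
\]
The algorithm is \emph{rate-optimal} if its rate is within a universal constant factor of the best possible.
\end{definition}

For $H_1$ the best rate is $\Theta(1/\log K)$ \citep{ABM10,CL16}, while uniform sampling has rate $\Theta(1/K)$.

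\subsection{Large deviation}

We generate the rewards $X_{i,1},X_{i,2},\dots$ of each arm in advance and write $Q_{i,n}$ for the mean of the first $n$. Thus $Q_i(t)=Q_{i,N_i(t)}$. A tracking rule reacts to the whole path $n\mapsto Q_{i,n}$, so we need the probability of a path. The following estimate is proved in Appendix~\ref{app:ld}.

\begin{lem}[Prescribed paths]\label{lem:path}
Let $q_1,\dots,q_N\in\Real$, $x_n=nq_n-(n-1)q_{n-1}$ and $\eta\in(0,1]$. For a universal constant $C$,
\[
\Prob\Big[\max_{n\le N}|Q_{i,n}-q_n|\le\eta\Big]\ge
\exp\Big(-\frac12\sum_{n\le N}(x_n-P_i)^2-\frac C\eta\log\frac2\eta\Big).
\]
\end{lem}

\subsection{Related work}

\paragraph{Fixed-confidence BAI}
\citet{GK16} introduced C-tracking, which follows the sum of past targets, and D-tracking, which follows the latest target. Both are asymptotically optimal at fixed confidence. Simple Tracking is D-tracking without forced exploration, and our sampling rule is a variant of C-tracking. \citet{DK19} observed that the proportions of D-tracking can leave the convex hull of targets that fail to converge. Our negative results use a related instability, which we show has zero exponential cost.

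\paragraph{Fixed-budget BAI}
The closest work is \citet{KJH25}. We take from them the idea that movement of the empirical means can pay for the tracking error, and the idea of voting over time, which appears in their Pooled Allocation. That algorithm approaches $\Rgo/2$ when $T$ is known. It evaluates the target at delayed averages, so it is not a tracking rule in our sense. The same holds for the optimal but intractable algorithm of \citet{KTH22}. For $H_1$, \citet{KK26} reach $11/12$ of the best rate by an elimination schedule that depends on $T$.

\paragraph{Ranking and selection}
\citet{WZ18} and \citet{LW26} prove subexponential error for procedures that aim at OCBA or at the optimal static allocation. In the results of \citet{LW26}, which include tied suboptimal means, the target is at fault: its own one-shot exponent is zero. In Section~\ref{sec:simple} the target is nearly minimax optimal, and the failure comes from the rule that follows it.

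\section{Characterizing tracking}

Let $\EQ$ be the set of vectors in $\Real^K$ with distinct coordinates. A \emph{target} is a Borel map $w$ from $\EQ$ to the probability simplex.\footnote{Ties have probability zero. Excluding them does not change $\Rgo$, since a tied vector can be given a limit point of the allocations at nearby vectors.} We call $i^*(Q)$ the \emph{leader}, and we say that $Q$ is \emph{misleading} for $P$ if $i^*(Q)\ne i^*(P)$.

\begin{definition}[One-shot game]
The one-shot exponent and the one-shot rate of a target are
\[
E_w(P)=\inf_{Q\text{ misleading for }P}\ \sum_i w_i(Q)\frac{(Q_i-P_i)^2}2,
\qquad R(w)=\inf_{P:\,H(P)<\infty}H(P)E_w(P).
\]
The value of the game is $\Rgo=\sup_wR(w)$. A target is a \emph{constant-factor approximation} if $R(w)\ge c\Rgo$ for a universal $c>0$.
\end{definition}

Every algorithm satisfies $R_\EA\le\Rgo$ \citep[Theorem~1]{KTH22}.

\begin{definition}[Tracking rule]\label{def:rule}
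A tracking rule first draws each arm once. For $t>K$ it chooses $I(t)$ as a function of the allocations $w(Q(K)),\dots,w(Q(t-1))$, an independent random seed, and possibly $T$. This function does not depend on the target $w$.
\end{definition}

A tracking rule knows its own past draws, but it learns about the rewards only through the target. The class contains Simple Tracking, Almost Tracking, C-tracking, D-tracking and doubly adaptive biased coins \citep{HZ04}. We place no restriction on the recommendation.

\begin{thm}[Price of tracking]\label{thm:main}
Let $c^*$ be the supremum of all $c$ for which some tracking rule, with a suitable recommendation, satisfies $R_\EA\ge cR(w)$ for every $K$, every risk measure and every target. Then $c^*=1/5$, and an anytime algorithm attains it. The value is the same if only targets with $R(w)=\Rgo$ are considered.
\end{thm}

This follows from Theorems~\ref{thm:attain} and~\ref{thm:optimal} below.

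\section{Attaining one fifth}\label{sec:attain}

Algorithm~\ref{alg:ct} gives each arm a timer that runs down at a speed equal to its current weight. An arm is drawn when its timer expires. The use of a virtual clock is borrowed from fair queueing \citep{DKS89}.

\begin{algorithm}[h]
\caption{Cumulative Tracking}\label{alg:ct}
\begin{algorithmic}[1]
\STATE Input: target $w$. Draw each arm once and set $r_i=1$ for all $i$.
\FOR{$t=K+1,K+2,\dots$}
\STATE Set $w^t=w(Q(t-1))$ and $h_t=\min\{r_i/w_i^t:w_i^t>0\}$.
\STATE Draw an arm $I(t)$ that attains this minimum.
\STATE Set $r\leftarrow r-h_tw^t$, and then $r_{I(t)}\leftarrow1$.
\ENDFOR
\STATE When stopped at round $T$, return $J(T)=\argmax_jS_j$ with $S_j$ from Eq.~\eqref{eq:score}.
\end{algorithmic}
\end{algorithm}

The recommendation is a corrected vote among past leaders. Write $N_i=N_i(T)$, $\hat Q_i=Q_i(T)$ and $\bar Q_i=N_i^{-1}\sum_{n\le N_i}Q_{i,n}$. For $p\in\Real^K$ define
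\[
\Phi(p)=\sum_i\Big(\frac{N_i}2(\hat Q_i-p_i)^2+V_i\Big),\qquad
V_i=\frac18\sum_{n\le N_i}(Q_{i,n}-\bar Q_i)^2+\frac{N_i}6(\bar Q_i-\hat Q_i)^2.
\]
The function $\Phi$ measures the evidence against $p$. Its term $V_i$ charges for the movement of the running mean. Completing the square gives
\begin{equation}\label{eq:V}
V_i=\max_{z\in\Real}\Big\{\frac18\sum_{n\le N_i}(Q_{i,n}-z)^2-\frac{N_i}2(\hat Q_i-z)^2\Big\}.
\end{equation}
Let $\ell_t(p)=\frac12\sum_iw_i^t(Q_i(t-1)-p_i)^2$. For a set of rounds $A\subseteq\{K+1,\dots,T\}$ put
\[
h(A)=\sum_{t\in A}h_t,\qquad L_A(p)=\sum_{t\in A}h_t\ell_t(p),\qquad
\kappa(A)=\sup_{p:\,\Phi(p)>0}\frac{L_A(p)}{\Phi(p)}.
\]
Note that $\kappa(A)>0$ whenever $h(A)>0$. With $A_j=\{t:i^*(Q(t-1))=j\}$ and $0/0=0$, the score of arm $j$ is
\begin{equation}\label{eq:score}
S_j=h(A_j)/\kappa(A_j).
\end{equation}

\begin{thm}[Trackability]\label{thm:attain}
For every target $w$, instance $P$ and round $T>K$, Algorithm~\ref{alg:ct} satisfies
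\[
\PoE(P)\le T^K(1+x)^{K\log T}e^{1-x},\qquad x=\frac{(T-K)E_w(P)}5.
\]
Hence $e_\EA(P)\ge E_w(P)/5$, and $R_\EA\ge R(w)/5$ for all risk measures at once.
\end{thm}

The proof uses two lemmas. The first rests on Hardy's inequality and is proved in Appendix~\ref{app:ld}.

\begin{lem}[Tail of the evidence]\label{lem:tail}
For $T>K$ and $x\ge0$, we have $\Prob_P[\Phi(P)\ge x]\le T^K(1+x)^{K\log T}e^{1-x}$.
\end{lem}

The second is deterministic. Each of $\kappa(A)$ and $\kappa(A^c)$ is at most $4$, but they cannot both be large.

\begin{lem}[Two-point inequality]\label{lem:five}
For every set of rounds $A$, we have $L_A\le4\Phi$ on $\Real^K$ and
\[
\kappa(A)+\kappa(A^c)\le5.
\]
\end{lem}

\begin{proof}
The timers stay in $[0,1]$, and $\sum_th_tw_i^t=N_i-r_i\le N_i$. The terms $h_tw_i^t$ with $N_i(t-1)=n$ sum to at most one. By Eq.~\eqref{eq:V},
\begin{equation}\label{eq:four}
\sum_th_t\ell_t(p)\le\frac12\sum_i\sum_{n\le N_i}(Q_{i,n}-p_i)^2\le4\Phi(p).
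\end{equation}

Now take $p,p'$ with $\Phi(p),\Phi(p')>0$, and let $\theta\in(0,1)$. Set
\[
z=(1-\theta)p+\theta p',\qquad \delta_t=\frac12\sum_iw_i^t(p_i-p_i')^2,\qquad
F_t=\frac{\ell_t(z)}4+\theta(1-\theta)\delta_t.
\]
Since $\Phi$ is quadratic, Eq.~\eqref{eq:four} at $z$ gives
\begin{equation}\label{eq:mix}
\sum_th_tF_t\le\Phi(z)+\frac{\theta(1-\theta)}2\sum_iN_i(p_i-p_i')^2=(1-\theta)\Phi(p)+\theta\Phi(p').
\end{equation}
The triangle inequality and Cauchy--Schwarz give
\[
\ell_t(p)\le\big(\sqrt{\ell_t(z)}+\theta\sqrt{\delta_t}\big)^2\le\gamma F_t,
\qquad\gamma=4+\frac\theta{1-\theta}.
\]
In the same way $\ell_t(p')\le\gamma'F_t$ with $\gamma'=4+(1-\theta)/\theta$. The ratio $\gamma/\gamma'$ takes every positive value, so we may choose $\theta$ with $\gamma/\Phi(p)=\gamma'/\Phi(p')=:\mu$. By Eq.~\eqref{eq:mix},
\[
\frac{L_A(p)}{\Phi(p)}+\frac{L_{A^c}(p')}{\Phi(p')}\le\mu\sum_th_tF_t\le(1-\theta)\gamma+\theta\gamma'=5.\qedhere
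\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attain}]
We may assume $E:=E_w(P)>0$. The total virtual time is $\tau=\sum_th_t=T-\sum_ir_i\ge T-K$. By Lemma~\ref{lem:tail}, it suffices to show that $J(T)=i^*(P)$ when $\Phi(P)<\tau E/5$.

Let $A_*=A_{i^*(P)}$. Every round outside $A_*$ has $\ell_t(P)\ge E$. Hence
\[
h(A)E\le L_A(P)\le\kappa(A)\Phi(P)\qquad\text{for all }A\subseteq A_*^c.
\]
Taking $A=A_j$ gives $S_j<\tau/5$ for each suboptimal arm $j$. Taking $A=A_*^c$ and applying Lemma~\ref{lem:five} gives
\[
h(A_*)\ge\frac\tau5\big(5-\kappa(A_*^c)\big)\ge\frac\tau5\max\{1,\kappa(A_*)\}.
\]
So the best arm has score at least $\tau/5$ and is recommended.
\end{proof}

\begin{remark}[Other problems]
The proof never uses the order of the means. It holds when $i^*$ is replaced by any Borel map from $\Real^K$ to a finite set of answers, with $w$ defined on $\Real^K$ and $E_w(P)$ taken over all $Q$ with a wrong answer. This covers top-$m$, thresholding and combinatorial identification with independent arms. In this form the theorem also holds for $1$-sub-Gaussian rewards (Appendix~\ref{app:ld}).
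\end{remark}

\begin{remark}[An explicit target for $H_1$]\label{rem:target}
Let $a_1=4$, $a_s=2s/(s-1)^2$ for $s\ge2$, and $\Sigma=\sum_{s\le K}a_s$. \citet{KK26} prove that every algorithm has $H_1$-rate at most $12/(11\Sigma)$. They also prove that if the best arm is empirically last among $s$ arms, then $\sum_i(Q_i-P_i)^2\ge2/(a_sH_1(P))$, where the sum is over those arms. Give weight $a_s/\Sigma$ to the arm of empirical rank $s$. Since $a_s$ is nonincreasing, $R(w)\ge1/\Sigma$. Algorithm~\ref{alg:ct} therefore reaches $11/60$ of the best $H_1$-rate for every $K$.
\end{remark}

\begin{remark}[Why we vote]
The last step in the proof of Theorem~3 of \citet{KJH25} bounds the loss at each batch by the one-shot infimum. That bound requires the running mean to be misleading at each batch, whereas an error of the empirical best arm guarantees this only at the end. We do not use that theorem. Voting ensures that an error requires many misleading rounds.
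\end{remark}

\section{Optimality of one fifth}\label{sec:optimal}

\begin{thm}\label{thm:optimal}
There is a universal constant $C$ with the following property. For every $K\ge288$ and every tracking rule, there are a risk measure and a target with $R(w)=\Rgo=1$ such that, whatever the recommendation,
\[
R_\EA\le\frac15+\frac C{\log K}.
\]
\end{thm}

The proof, in Appendix~\ref{app:optimal}, explains why the constant is $4+1$. The best arm of an instance $P$ starts far below its mean and recovers like $n^{-1/2}$. This is the extremal path for Hardy's inequality, and it costs a quarter of the one-shot exponent per round. The target hides the recovering arm among decoys, so the rule cannot shorten the recovery. Four fifths of the budget thus pass at a cost of one fifth of the exponent.

During this time the leader is correct for a second instance $P'$, and the target asks for no samples that would refute $P'$. Only the last fifth of the budget is left for that task. At the end, neither instance has been refuted with more than one fifth of its exponent.

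\section{Rate of Simple Tracking}\label{sec:simple}

In this section $H=H_1$. Simple Tracking draws the arm with the largest \emph{deficit},
\[
I(t+1)=\argmax_i\{w_i(Q(t))-N_i(t)/t\}.
\]
The version recommended by \citet{KJH25} returns the final leader. With $\Delta_i=\max_jQ_j-Q_i$, its target is
\begin{equation}\label{eq:kjh}
w_i(Q)\propto\frac1{D_i},\qquad
D_i=\sum_{j\ne i}\Big(\frac{\Delta_i}{\Delta_i+\Delta_j}\Big)^2\ \ (i\ne i^*(Q)),\qquad
D_{i^*(Q)}=\min_{i\ne i^*(Q)}D_i.
\end{equation}
All these weights are at least $K^{-2}$, so one might expect every arm to receive a linear share of the budget. This is true only up to five arms.

\begin{thm}[The recommended algorithm]\label{thm:six}
Consider Simple Tracking with the target \eqref{eq:kjh}, recommending the final leader.
\begin{enumerate}
\item[(a)] If $K\ge6$, its rate is zero. There is $\alpha=\alpha(K)>0$ such that, for every $\Delta>0$ and all large $T$,
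\[
\PoE\big((0,\dots,0,\Delta)\big)\ge\exp(-T^{1-\alpha}).
\]
Moreover, every instance satisfies $e_\EA(P)\le\min_{p\in\Real}\frac12\sum_{i\ne i^*(P)}(P_i-p)^2$.
\item[(b)] If $K\le5$, its rate is positive.
\end{enumerate}
\end{thm}

The last bound in (a) does not involve the mean of the best arm. Nearly tied suboptimal arms therefore make the exponent small, however far ahead the best arm is.

The reason is that tied arms can exchange ranks at no exponential cost. They can do so in such a way that the leader is always one of the least sampled among them. Its deficit then always exceeds the entire weight of the last-ranked arm. A best arm that starts badly is never drawn again.

A leader must receive a large weight under any good target, and this gives the next result. It assumes neither symmetry nor continuity.

\begin{thm}[Every good target fails]\label{thm:all}
Let $w$ be any target with $R:=R(w)\ge\sqrt{24/K}$. Whatever the recommendation, Simple Tracking satisfies
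\[
R_\EA\le\frac{2K}R\,2^{-KR^2/24}.
\]
In particular, $R_\EA\le\exp(-\Omega(K/\log^2K))$ for every constant-factor approximation.
\end{thm}

For large $K$, greedily tracking an exact solution of the game, as proposed by \citet{KTH22}, thus has a much smaller rate than uniform sampling.

\begin{cor}\label{cor:cont}
With any target that is continuous on $\EQ$ and any recommendation, Simple Tracking has $R_\EA\le7\sqrt{(\log_2K)/K}$. It is therefore not rate-optimal.
\end{cor}

All three results are proved in Appendix~\ref{app:simple}.

\section{Conclusion}\label{sec:conclusion}

Following an allocation at the empirical means costs a factor of exactly five in the worst case. Up to this factor, designing an anytime algorithm reduces to solving the one-shot game. The choice of rule matters: cumulative and greedy tracking are both asymptotically optimal at fixed confidence, but only the cumulative rule is rate-optimal at fixed budget. The best constant for tracking under the particular measure $H_1$ remains open.

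\section{For practitioners}\label{sec:practice}

When several suboptimal arms may be nearly tied and small error probabilities matter, Algorithm~\ref{alg:ct} with the target of Remark~\ref{rem:target} has a guarantee that Simple Tracking lacks.

The coefficients of $\Phi$ and $L_{A_j}$ are computed from running sums. They take $O(K^2)$ memory and $O(K)$ time per round, apart from evaluating the target. Since $\kappa\Phi-L_{A_j}$ is a sum of univariate quadratics, $\kappa(A_j)$ is found by bisection on $[0,4]$ with $O(K)$ work per step. A simpler option is the uncorrected vote $\argmax_jh(A_j)$. It keeps $1/8$ of the one-shot exponent, because $h(A_*^c)\le4\Phi(P)/E_w(P)$.

\appendix

\section{Large deviation lemmas}\label{app:ld}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $\xi$ be a standard Gaussian vector in $\Real^N$, and let $v=(x_n-P_i)_{n\le N}$. Let $\mathcal C$ be the set of vectors whose running means all lie in $[-\eta,\eta]$. Since $\mathcal C$ is symmetric, the probability in question is
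\[
\Prob[\xi\in v+\mathcal C]=e^{-\|v\|^2/2}\,\Ex\big[\mathbf 1_{\mathcal C}(\xi)\cosh\langle v,\xi\rangle\big]\ge e^{-\|v\|^2/2}\,\Prob[\xi\in\mathcal C].
\]
The running means of $\xi$ have the law of $(W(1/n))_n$ for a Brownian motion $W$. Put $n_1=\lceil1/\eta\rceil$. It suffices that $|W|\le\eta/2$ on $[0,1/n_1]$ and that $|W(1/n)-W(1/(n+1))|\le\eta/(2n_1)$ for each $n<n_1$. These events are independent. The first has probability at least $e^{-C'/\eta}$, by the classical bound $\Prob[\sup_{[0,t]}|W|\le a]\ge\frac12e^{-\pi^2t/(8a^2)}$. Each of the others has probability at least $\eta^2/10$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Fix deterministic counts $N_1,\dots,N_K\le T$, and let $\xi$ collect the variables $X_{i,n}-P_i$ with $n\le N_i$. For these counts $\Phi(P)=\frac12\xi^\top M\xi$, where $M\succeq0$ is deterministic.

Hardy's inequality \citep[Theorem~326]{HLP} gives
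\[
\sum_{n\le N_i}(Q_{i,n}-z)^2\le4\sum_{n\le N_i}(X_{i,n}-z)^2\qquad\text{for all }z\in\Real.
\]
With Eq.~\eqref{eq:V}, this yields $V_i\le\frac12\sum_n(X_{i,n}-\hat Q_i)^2$. Hence $\Phi(P)\le\frac12\|\xi\|^2$, and the eigenvalues of $M$ lie in $[0,1]$.

Next, $V_i\le\frac16\sum_n(Q_{i,n}-\hat Q_i)^2$ and $\Ex(Q_{i,n}-\hat Q_i)^2=1/n-1/N_i$. Therefore
\[
\operatorname{tr}M=2\,\Ex\,\Phi(P)\le K\big(1+\tfrac13\log T\big)\le2K\log T.
\]
For $s\in[0,1)$ and $\nu\in[0,1]$ we have $1-s\nu\ge(1-s)^\nu$, so
\[
\Ex\,e^{s\Phi(P)}=\det(\mathrm{Id}-sM)^{-1/2}\le(1-s)^{-K\log T}.
\]
Apply Markov's inequality with $s=x/(1+x)$, and take a union bound over the at most $T^K$ count vectors.

For $1$-sub-Gaussian rewards, let $g$ be an independent standard Gaussian vector. Then $\Ex\,e^{s\xi^\top M\xi/2}=\Ex\,e^{\sqrt s\langle M^{1/2}g,\xi\rangle}\le\Ex\,e^{sg^\top Mg/2}$, and the same bound follows.
\end{proof}

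\section{Proof of Theorem~\ref{thm:optimal}}\label{app:optimal}

Let $m=\lfloor K/2\rfloor$, $k=\lfloor\sqrt m\rfloor\ge12$ and $c=4/(5\log(m/k))$. Put $G=\{1,\dots,m\}$ and $n_j=\lceil cT/j\rceil$ for $k<j\le m$. Throughout, $K$ is fixed and $T$ is large.

\subsection{A simulated run}

Fix $T$ and the seed. We feed the rule a sequence of allocations, without generating any rewards.

\emph{Phase 1.} Initially all arms of $G$ are alive. While $j>k$ arms are alive, we feed the uniform allocation on them. The first living arm to receive its $n_j$-th draw is named $d_j$ and dies. Thus every living arm has fewer than $n_j$ draws while $j$ arms are alive. The phase ends at the round $t_1$ at which $k$ arms remain. If the budget ends first, we set $t_1=T$ and give the unused names $d_j$ to arbitrary distinct living arms.

\emph{Phase 2.} Let $a$ be an unnamed arm of $G$. Let $B$ consist of the $k-1$ arms outside $G$ with the fewest draws at round $t_1$. From then on we feed the uniform allocation on $B\cup\{a\}$. Let $b$ be the arm of $B$ with the fewest draws at round $T$.

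At round $t_1$ the average count in $B$ is at most $T/m$. Also, either $t_1=T$ or
\[
t_1\ge\sum_{j=k+1}^mn_j\ge cT\big(\log(m/k)-1\big)=\big(\tfrac45-c\big)T.
\]
It follows that
\begin{equation}\label{eq:nb}
N_b(T)\le n^*:=\frac Tm+\frac{(1/5+c)T}{k-1}.
\end{equation}

The number of labelings $(d_m,\dots,d_{k+1},a,B,b)$ depends only on $K$. So some labeling occurs with probability bounded away from zero for infinitely many $T$. We fix this labeling and restrict attention to those $T$. Let $\mathcal U$ be the event that the seed produces it.

\subsection{The risk measure and the target}

Define three instances.
\begin{itemize}
\item $P$ has $P_a=0$, $P_b=-\sqrt{k+1/2}$, and all other means equal to $-k$.
\item $P'$ equals $P$ except that $P'_b=m$.
\item $P''=(3m+2,3m,\dots,3m)$. It serves only to fix the value of the game.
\end{itemize}
Set $H(P)=H(P'')=2$, $H(P')=2k/m^2$, and $H=\infty$ elsewhere. Some vectors that are misleading for $P''$ have $\|Q-P''\|_\infty$ arbitrarily close to $1$, so $\Rgo\le1$.

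Call an allocation $v$ \emph{valid} at $Q$ if $H(\tilde P)\sum_iv_i(Q_i-\tilde P_i)^2/2\ge1$ for each $\tilde P\in\{P,P',P''\}$ for which $Q$ is misleading. A misleading $Q$ is at sup-distance at least $\sqrt k/2$, $m/2$ and $1$ from the three instances, respectively. The following \emph{default} allocation is therefore always valid.
\begin{itemize}
\item If $\|Q-P''\|_\infty\le2$, put all weight on a coordinate that attains this norm. That coordinate of $Q$ is also at distance at least $m$ from those of $P$ and $P'$.
\item Otherwise, for each of the three instances, put weight $1/3$ on a coordinate where $Q$ is furthest from it. The three losses, when they apply, are at least $k/12$, $k/12$ and $4/3$.
\end{itemize}

Say that $d_j$ is dead at $Q$ if $Q_{d_j}<-k$. If all the $d_j$ are dead, let $v(Q)$ be uniform on $B\cup\{a\}$. Otherwise let $v(Q)$ be uniform on $G$ with the dead arms removed. Define $w(Q)=v(Q)$ when this is valid, and let $w(Q)$ be the default otherwise. Then $R(w)\ge1$, so $R(w)=\Rgo=1$.

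\subsection{Realizing the simulated run}

Put $\eta=T^{-3/4}$. Let $\mathcal G$ be the event that the running means stay within $\eta$ of the following paths:
\[
\begin{array}{lll}
\text{arm }a:& q_n=-\sqrt{\min\{m,cT/n\}}-\eta,& n\le cT/k,\\
\text{arm }b:& q_n=P_b,& n\le n^*,\\
\text{arm }d_j:& q_n=-k+2\eta\text{ if }n<n_j,\text{ and }-k-2\eta\text{ otherwise},& n\le T,\\
\text{other arms}:& q_n=-k,& n\le T.
\end{array}
\]
In Lemma~\ref{lem:path}, each arm other than $a$ costs $O(T^2\eta^2+\eta^{-1}\log T)=o(T)$. For arm $a$ we have $nq_n=-f(n)-n\eta$, where $f(y)=\min\{y\sqrt m,\sqrt{cTy}\}$. Up to $o(T)$, its cost is at most
\[
\frac12\int_0^{cT/k}f'(y)^2\,dy=\frac{cT}2\Big(1+\frac14\log\frac mk\Big)=\frac T2\Big(\frac15+c\Big).
\]
The seed is independent of the rewards, so $\mathcal E=\mathcal G\cap\mathcal U$ satisfies
\begin{equation}\label{eq:event}
\Prob_P[\mathcal E]\ge\exp\big(-\tfrac T2(\tfrac15+c)-o(T)\big).
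\end{equation}

We claim that on $\mathcal E$ the real run equals the simulated run. Suppose that they agree so far. Arm $d_j$ is dead at the current $Q$ exactly when it has at least $n_j$ draws, that is, exactly when it has died in the simulation. So $v(Q)$ is the simulated allocation, and it remains to check that it is valid.

By Eq.~\eqref{eq:nb}, $Q_b\in(-\sqrt{k+1},-\sqrt k)$. All arms other than $a$ and $b$ lie below $b$. The condition for $P''$ holds because at least half of the weight is on negative coordinates. For $P$ and $P'$ we consider the two phases.
\begin{itemize}
\item In Phase 1 with $j$ living arms, $N_a\le cT/j$, so $Q_a\le-\sqrt j$. The leader is $b$, and $Q$ is not misleading for $P'$. Arm $a$ has weight $1/j$, which gives the condition for $P$.
\item In Phase 2, arm $b$ has weight $1/k$ and $|Q_b-P'_b|\ge m$, which gives the condition for $P'$. If $Q$ is misleading for $P$, then $Q_a<Q_b<-\sqrt k$. Arm $a$ has weight $1/k$, which gives the condition for $P$.
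\end{itemize}
The claim follows by induction.

\subsection{Change of measure}

Fix any recommendation. Suppose first that $\Prob_P[\mathcal E,J(T)\ne a]\ge\Prob_P[\mathcal E]/2$ for infinitely many of our budgets. Then Eq.~\eqref{eq:event} gives $H(P)e_\EA(P)\le1/5+c$.

Otherwise $\Prob_P[\mathcal E,J(T)=a]\ge\Prob_P[\mathcal E]/2$ infinitely often, and this event is an error under $P'$. By Eq.~\eqref{eq:nb}, it involves only the first $\lfloor n^*\rfloor$ rewards of arm $b$. On $\mathcal G$, the likelihood ratio of $P'$ to $P$ for these rewards is at least $\exp(-n^*(m+k)^2/2)$. Therefore
\[
H(P')e_\EA(P')\le\frac k{m^2}\Big(\frac15+c\Big)+\Big(1+\frac km\Big)^2\Big[\frac km+\frac k{k-1}\Big(\frac15+c\Big)\Big].
\]
Both bounds are $1/5+O(1/\log K)$. \qed

\section{Proofs for Simple Tracking}\label{app:simple}

\subsection{Levels}

Let $\Delta_{(r)}$ be the empirical gap of the arm of rank $r$. For $\lambda\ge2$, call $Q$ \emph{$\lambda$-separated} if $\Delta_{(r+1)}\ge\lambda\Delta_{(r)}$ for all $r\ge2$. Put $\Lambda=\lambda+1$. Given $p\in\Real$ and $u>0$, an arm is at \emph{level} $l\in\{1,2,\dots\}$ if its empirical mean equals $p-u(\Lambda^l+y)$ for some $y\in[0,1]$.

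Arms at distinct levels $l_1<l_2<\cdots$ form a $\lambda$-separated vector, because $\Delta_{(r)}\le u\Lambda^{l_r}$ and $\Delta_{(r+1)}\ge u(\Lambda-1)\Lambda^{l_r}$ for $r\ge2$.

\begin{lem}[The leader has few samples]\label{lem:stairs}
Let $m\le K$, $n_0\ge1$ and $\rho>1$. Let $\beta(n)$ be the least integer $\beta\ge0$ with $n\le n_0\rho^\beta$. Suppose that after round $t$ each arm $j\le m$ is at level $j+m\beta(N_j(t))$, and that all other arms lie below these. Then the $m$ levels are distinct, and the leader has at most $\max\{n_0,\rho t/m\}$ samples.
\end{lem}

\begin{proof}
The levels are distinct modulo $m$. The leader has the smallest value of $\beta$, and it has at most $n_0\rho^\beta$ samples. If $\beta\ge1$, then all $m$ arms have more than $n_0\rho^{\beta-1}$ samples, so $n_0\rho^\beta\le\rho t/m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:six}}

\paragraph{Part (a).}
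Let $m=K-1$, and let arm $K$ be the best arm. As $\lambda\to\infty$, we have $D_{(1)}\to1$ and $D_{(r)}\to r-1$ for $r\ge2$, uniformly over $\lambda$-separated vectors. Hence
\[
w_{(1)}-w_{(K)}\to\frac1m\cdot\frac{K-2}{1+\sum_{r=1}^{K-1}1/r}.
\]
The second factor exceeds one when $K\ge6$. Fix $\lambda$ and $\rho>1$ such that $w_{(1)}-w_{(K)}>\rho/m$ at every $\lambda$-separated vector.

Fix $p\in\Real$, and set $u=T^{-3/4}$ and $n_0=T^{1-2\alpha}$. The levels in Lemma~\ref{lem:stairs} are at most $L=m(2+2\alpha\log_\rho T)$. Choose $\alpha\in(0,1/8)$ so small that $\Lambda^L\le T^{1/8}$ for large $T$. Consider the event that the running means stay within $u/2$ of the following paths:
\[
\begin{array}{lll}
\text{arm }j\le m:& q_n=p-u\big(\Lambda^{j+m\beta(n)}+\tfrac12\big),& n\le T,\\
\text{arm }K:& q_n=p-1,& n\le\lceil Kn_0\rceil.
\end{array}
\]
On this event, for large $T$, the vector $Q(t)$ is $\lambda$-separated with arm $K$ last, as long as $N_K(t)\le\lceil Kn_0\rceil$. For $t\ge Kn_0$, Lemma~\ref{lem:stairs} then shows that the leader has deficit at least $w_{(1)}-\rho/m>w_{(K)}$. So arm $K$ is not drawn. By induction it is never drawn after round $\lceil Kn_0\rceil$, and it finishes last.

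It remains to apply Lemma~\ref{lem:path}. For an arm $j\le m$, we have $|x_n-p|\le2Tu\Lambda^L\le2T^{3/8}$ at the $O(\log T)$ changes of level. At all other $n$, we have $|x_n-p|\le2T^{-5/8}$. Hence $\sum_n(x_n-p)^2=O(T^{3/4}\log T)$. The path of arm $K$ contributes $O(n_0)$, and the tolerance $u/2$ contributes $O(T^{3/4}\log T)$.

If $P_j=p$ for all $j\le m$, the total cost is $O(T^{1-2\alpha})$, which is below $T^{1-\alpha}$ for large $T$. In general it is $\frac T2\sum_{j\le m}(P_j-p)^2+o(T)$ by Cauchy--Schwarz.

\paragraph{Part (b).}
Let $v_r=1/D_{(r)}$, $Z=\sum_rv_r$ and $y_{rj}=\Delta_{(r)}/(\Delta_{(r)}+\Delta_{(j)})$. For $r\ge2$, the quantity $D_{(r)}=\sum_{j=1}^Ky_{rj}^2-\frac14$ increases with $r$ and lies in $[1,K-1]$. So $1\ge v_1=v_2\ge\dots\ge v_K\ge1/(K-1)$.

We claim that $\Gamma:=Z-(K-1)(v_2-v_K)\ge1/20$. For $K=2,3,4$, it equals $2$, $3v_3$ and $v_3+4v_4-v_2$, respectively, and each is at least $2/3$. For $K=5$, the inequality $y_{rj}^2+y_{jr}^2\le1$ gives $D_{(3)}+D_{(4)}+D_{(5)}\le9$. Since $4/(9-D)+5/D$ decreases on $[1,4]$,
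\[
\Gamma=v_3+v_4+5v_5-2v_2\ge\frac4{9-D_{(5)}}+\frac5{D_{(5)}}-2\ge\frac45+\frac54-2=\frac1{20}.
\]

Since $Z\le5$, any two weights differ by at most $0.99/(K-1)$. Whenever arm $j$ is drawn in a round $t+1>K$, we therefore have $N_j(t)\le N_i(t)+0.99t/(K-1)$ for every $i$. Summing over the last draws of the arms $j\ne i$ gives $T\le KN_i(T)+0.99T+K$. So every arm has at least $T/500-1$ samples.

An error requires some running mean with that many samples to deviate by half the smallest true gap $\Delta_{\min}$. A union bound gives $e_\EA(P)\ge\Delta_{\min}^2/4000\ge1/(4000H_1(P))$. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

\begin{lem}[The leader has large weight]\label{lem:leader}
There is $\lambda=\lambda(K)$ such that every target gives the leader weight at least $R(w)$ at every $\lambda$-separated vector.
\end{lem}

\begin{proof}
Let $g=\Delta_{(2)}$. Obtain $P$ from $Q$ by lowering the leader by $(1+\sqrt\lambda)g$. Then $Q$ is misleading for $P$, and so
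\[
R(w)\le\Big(\frac1{\lambda g^2}+\frac K{(\lambda-1)^2g^2}\Big)\frac{(1+\sqrt\lambda)^2g^2}2\,w_{(1)}.
\]
The coefficient of $w_{(1)}$ tends to $1/2$ as $\lambda\to\infty$.
\end{proof}

The next lemma is a standard pruning argument. It takes the place of continuity of the target.

\begin{lem}\label{lem:prune}
Let $Y\subseteq[0,1]^K$ be a Borel set of volume at least $2K\theta$, where $\theta>0$. It has a Borel subset $Y'$ of volume at least $K\theta$ such that every axis-parallel line through a point of $Y'$ meets $Y'$ in length at least $\theta$.
\end{lem}

\begin{proof}
Cycle through the $K$ directions forever. At each step, delete all lines in the current direction that meet the current set in length less than $\theta$. A line is emptied at most once, so by Fubini's theorem the total volume lost is at most $K\theta$. Let $Y'$ be the intersection of the resulting decreasing sets. The bound on the lengths passes to the limit.
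\end{proof}

\paragraph{Choice of empirical means.}
Take $\lambda$ from Lemma~\ref{lem:leader}, which also shows that $R\le1$. Set
\[
m=\lceil4/R\rceil\le5/R\le K,\qquad s=\lfloor KR^2/24\rfloor\ge1,\qquad L=ms+K.
\]
We use levels with $p=0$ and $u=1/(2T\Lambda^L)$, and Lemma~\ref{lem:stairs} with $\rho=2$ and $n_0=2^{-s}T$. An arm $j\le m$ with $n$ samples is assigned level $j+m\beta(n)\le ms+m$. An arm $j>m$ is always assigned level $ms+j$.

For a vector $l$ of distinct levels in $\{1,\dots,L\}$ and for $y\in[0,1]^K$, put
\[
Q(l,y)_i=-u(\Lambda^{l_i}+y_i)\in[-1/T,0].
\]
Call an arm \emph{heavy} at $Q$ if its weight is at least $R/2$. Associate with $y$ the list, indexed by $l$, of the sets of heavy arms at $Q(l,y)$. The number of possible lists does not depend on $T$. Hence the list is constant on a set $Y$ of volume at least $2K\theta$, where $\theta>0$ does not depend on $T$. Take $Y'$ from Lemma~\ref{lem:prune}.

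We define a law $\mathbb M$ for the $T$ observed rewards. After every round $t\ge K$, the empirical means will equal $Q(l,y)$, with the assigned levels $l$ and some $y\in Y'$. For the first $K$ rounds, choose $y$ uniformly in $Y'$. When arm $i$ is later drawn, resample $y_i$ uniformly among the values that keep $y$ in $Y'$. The reward is the unique number that produces the required new mean.

All rewards lie in $[-1,1]$, since all partial sums lie in $[-1,0]$. The first $K$ rewards have joint density at most $(u\theta)^{-K}$. For $n\ge2$, the $n$-th reward of an arm has conditional density at most $1/(nu\theta)$. Also $\prod_iN_i(T)!\ge T!/K^T\ge(T/(eK))^T$. The joint density of $\mathbb M$ is therefore at most
\begin{equation}\label{eq:density}
\frac{(u\theta)^{-T}}{\prod_iN_i(T)!}\le\Big(\frac{2eK\Lambda^L}\theta\Big)^T.
\end{equation}

\paragraph{Half of the arms are abandoned.}
Let $t_0=\lceil2n_0/R\rceil$. For $t\ge t_0$, the leader has weight at least $R$ by Lemma~\ref{lem:leader}, and it has at most $Rt/2$ samples by Lemma~\ref{lem:stairs}. The largest deficit is thus at least $R/2$, so the arm drawn is heavy.

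The set of heavy arms depends only on the level vector, which changes at most $ms$ times. Each such set has at most $2/R$ arms. The number of arms drawn after round $t_0$ is therefore at most
\[
\frac{2(ms+1)}R\le\frac{12s}{R^2}\le\frac K2.
\]
In particular, some arm other than $J(T)$ has at most $t_0$ samples. So there is a fixed arm $b$ with $\mathbb M[J(T)\ne b,\,N_b(T)\le t_0]\ge1/K$ for infinitely many $T$.

\paragraph{Change of measure.}
Let $P$ have mean $\Delta>0$ at arm $b$ and mean zero elsewhere. On the event above, the density of the rewards under $P$ is at least $(2\pi e)^{-T/2}\exp(-t_0(\Delta+1)^2/2)$. Comparing with Eq.~\eqref{eq:density} gives
\[
e_\EA(P)\le C'+\frac{2^{-s}}R(\Delta+1)^2,
\]
where $C'$ does not depend on $\Delta$. Multiply by $H_1(P)=(K-1)/\Delta^2$ and let $\Delta\to\infty$. This gives $R_\EA\le K2^{-s}/R$, which implies the stated bound. For a constant-factor approximation, $R=\Omega(1/\log K)$. \qed

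\subsection{Proof of Corollary~\ref{cor:cont}}

We first show that $R_\EA\le R(w)$, and we may assume $R_\EA>0$. Let $Q\in\EQ$ be misleading for $P$, and let $\varepsilon>0$. Choose $\eta\le\min\{\varepsilon,1\}$ such that $\|Q'-Q\|_\infty\le\eta$ implies $Q'\in\EQ$ and $\|w(Q')-w(Q)\|_\infty\le\varepsilon$.

Run the algorithm on the instance $Q$. By Lemma~\ref{lem:path}, all running means stay within $\eta$ of $Q$ with probability bounded away from zero. The arm drawn always has a nonnegative deficit, so on this event $N_i(T)\le(w_i(Q)+\varepsilon)T+1$. Since $R_\EA>0$, we also have $J(T)=i^*(Q)$ with probability tending to one. Changing the measure to $P$ gives
\[
e_\EA(P)\le\frac12\sum_i(w_i(Q)+\varepsilon)(|Q_i-P_i|+\varepsilon)^2.
\]
Letting $\varepsilon\to0$ and taking infima yields $R_\EA\le R(w)$.

This proves the corollary when $R(w)\le7\sqrt{(\log_2K)/K}$. Otherwise Theorem~\ref{thm:all} gives $R_\EA\le2/(KR(w))\le K^{-1/2}$. \qed

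\section{Technical limitations}

\begin{itemize}
\item Theorem~\ref{thm:attain} uses the vote \eqref{eq:score}. It makes no claim about recommending the final leader. Its prefactor has not been optimized.
\item Theorem~\ref{thm:optimal} is a worst-case statement over risk measures, and its target is discontinuous. It applies to the rules of Definition~\ref{def:rule}. Algorithms outside this class can have better constants, as Pooled Allocation does.
\item Theorem~\ref{thm:six}(a) holds for every gap, whereas the proof of Theorem~\ref{thm:all} uses large gaps. Both are asymptotic in $T$, so they are compatible with the good performance of Simple Tracking observed at moderate budgets. We report no experiments.
\end{itemize}

\end{document}
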